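# On automatic boundary corrections at singular points

Claude

*Autonomous unpublished manuscript*

*Abstract.* At the end of an interval, a local polynomial fit needs no boundary adjustment. In several dimensions this has been established under geometric conditions that exclude even a curved cusp. We treat every point in the support of every design definable in an o-minimal structure. This covers semialgebraic and subanalytic domains, exponentially thin cusps and singular sets of lower dimension. At each fixed point and for every order of smoothness, the minimax risk for the value of a regression function is asymptotically determined by the probabilities of small balls, up to factors that do not depend on the shape of the support. A local polynomial fit whose weights use no knowledge of the support attains this risk up to such a factor. Ordinary kernel weights attain the rate whenever the small ball probabilities decay at most polynomially. The same rates hold for density estimation on a known definable domain. For subanalytic designs we also find the sharp bound on the variance inflation of the uniformly weighted fit.

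*AMS subject classifications.* Primary 62G08, 62G07; secondary 62C20, 03C64.

*Key words and phrases.* Boundary correction, cusp, local polynomial fit, minimax risk, o-minimal structure, Remez inequality.

## 1. Introduction

Much of the appeal of local polynomial smoothing is that one recipe serves both in the interior and at the boundary [Fan and Gijbels (1992)]. Cheng, Fan and Marron (1997) showed that little is lost by this simplicity. At an endpoint, a fit of low degree with triangular weights is nearly minimax among linear estimators. Armstrong and Kolesár (2020) reach a similar conclusion for Hölder classes.

In higher dimensions there are many kinds of boundary points, and the theory covers only some of them. Ruppert and Wand (1994) and Audibert and Tsybakov (2007) require the support to fill a fixed fraction of each small ball. Bickel and Li (2007) treat interior points of smooth manifolds, and Gaïffas (2005) treats degenerate design densities on the line. Imbens and Wager (2019) compute minimax linear weights numerically for regions of general shape.

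The closest work is that of Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026), on density estimation in a known domain. The second paper obtains minimax rates under power-law volume growth and a pointwise Bernstein–Markov condition. It verifies these assumptions for domains with an anisotropic tangent cone. It also treats one exponential cusp separately, and gives a ladder-shaped domain on which local volume predicts the wrong rate. The tangent cone condition already fails at the tip of the horn

$$\{(u,v):0<u<1,\ |v-u^2|<u^3\},\tag{1}$$

whose rescaled copies collapse onto a parabola.

It is natural to ask whether the correction is automatic at every boundary point that can be described by a formula. For smoothness at most one, a local average suffices. Beyond that, there are two obstacles:

1. the rescaled moment matrix may have a singular limit, so the usual equivalent kernel calculation breaks down;
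2. the ladder shows that some restriction is needed, while singularities are too varied to be examined one at a time.

We show that it is enough to exclude infinite oscillation, in the sense made precise by o-minimality. Let $V(h)$ be the probability that a design point falls within distance $h$ of the point of interest. For smoothness $s$, the minimax mean squared error there has order $h_n^{2s}$, where $nV(h_n)h_n^{2s}\asymp1$. No other feature of the geometry affects the rate. For uniform designs on bounded definable domains, even the asymptotic constants can be bounded in terms of $s$ and the dimension alone.

The key is an inequality for polynomials. A polynomial cannot be large at a boundary point and small on almost all of the nearby design. For convex sets, such statements follow from the Remez inequality of Brudnyi and Ganzburg (1973). Pawłucki and Pleśniak (1986) and Pierzchała (2015) prove polynomial inequalities on a fixed set with polynomial cusps. We need one on shrinking balls, for cusps of any thinness, with constants that do not depend on the set.

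Section 2 describes the designs and states the inequality. Section 3 gives the minimax results for regression and density estimation. Section 4 identifies the worst boundary points for the variance. Section 5 discusses the limits of the results. Proofs are in Section 6 and the Appendix.

## 2. Tame boundary points

Take the point of interest to be the origin of $\mathbb R^d$. Let $\mu$ be the design distribution, $B_h$ the closed ball of radius $h$ about $0$, and $V(h)=\mu(B_h)$. Lebesgue measure is written vol. Fix a degree $p\ge1$, let $\Pi_p$ be the polynomials of degree at most $p$, and put

$$N=\dim\Pi_p-1,\qquad M=(4N)^N.$$

### 2.1. Definable designs

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the semialgebraic sets and is closed under finite unions, complements, products and projections. Its subsets of $\mathbb R$ are required to be finite unions of points and intervals. A map is definable if its graph is, and a family $(A_r)$ is definable if $\{(r,u):u\in A_r\}$ is.

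The semialgebraic sets form such a structure, and so do the globally subanalytic sets. A larger one also contains the exponential function and the normal distribution function. See van den Dries and Miller (1996) and Speissegger (1999). We fix any o-minimal structure.

**Condition 1.** (i) $V(h)>0$ for all $h>0$.

(ii) There are a definable set $U\subset(0,1)^k$, a definable map $\psi:U\to\mathbb R^d$ and constants $a>0$, $\kappa\ge1$ such that $a\nu\le\mu\le\kappa a\nu$ near $0$. Here $\nu$ is the image under $\psi$ of Lebesgue measure on $U$.

A density bounded above and below by positive constants on a bounded definable domain satisfies (ii) with $k=d$. A bounded definable density, which may vanish, satisfies it with $k=d+1$, by projecting the region under its graph. Another example is the law of $\psi(Z)$, where $Z$ is a uniform or normal vector and $\psi$ is built from arithmetic operations, maxima, exponentials and logarithms, as in a neural network. The map need not be continuous or injective, and $\mu$ need not have a density.

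We say that the origin has *finite order* if $V(h)\ge h^m$ for some $m$ and all small $h$. When $U$ and $\psi$ are globally subanalytic, the theorem of Comte, Lion and Rolin (2000), recalled in Section 6, gives

$$\nu(B_h)\sim c\,h^\lambda\{\log(1/h)\}^\ell\tag{2}$$

for some $c>0$, rational $\lambda\ge0$ and integer $\ell\ge0$. Such points therefore always have finite order. The tip of $\{0<u<1,\ 0<v<e^{-1/u}\}$ does not.

### 2.2. An inequality for polynomials

**Theorem 1.** *Under Condition 1 there is $h_0>0$ such that, for all $h<h_0$ and all $P\in\Pi_p$,*

$$\mu\{y\in B_{2h}:|P(y)|\ge|P(0)|/M\}\ \ge\ c_1V(h).\tag{3}$$

*The constant $c_1>0$ depends only on $N$, $k$ and $\kappa$.*

The shape of the support enters only through $h_0$.

**Remark 1.** One cannot replace $|P(0)|$ by the supremum of $|P|$ over the support in $B_h$. Take the uniform design on the union of $\{0<u<1,\ |v|<u^2\}$ and $\{0<v<1,\ |u|<v^3\}$. The polynomial $v$ has supremum $h$, but it is $O(h^2)$ on all but a vanishing fraction of the local mass.

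## 3. Minimax risks at boundary points

For $s,L>0$, let $\mathcal H(s,L)$ consist of the functions $f$ on $\mathbb R^d$ with $|f|\le L$ such that, for every $z$, some polynomial $P_z$ of degree less than $s$ satisfies

$$|f(y)-P_z(y)|\le L|y-z|^s\quad\text{for all }y.$$

Let $\mathcal T(s,L)$ be the larger class in which this approximation is required only at $z=0$. The first is a Hölder class. The second corresponds to the class used by Cheng, Fan and Marron (1997). Throughout, $s\le p+1$.

### 3.1. Regression setting

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,n$. The $X_i$ have law $\mu$, the $\varepsilon_i$ are normal with mean zero and variance $\sigma^2>0$, and all are independent. Define

$$h_n=\inf\{h:nV(h)L^2h^{2s}\ge\sigma^2\},\qquad r_n=L^2h_n^{2s}.\tag{4}$$

We consider estimators $\sum w_iY_i$ whose weights satisfy

$$\sum_iw_iP(X_i)=P(0)\quad\text{for all }P\in\Pi_p.\tag{5}$$

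The *ordinary* estimator $\hat f_{K,h}$ is the value at $0$ of a polynomial minimizing $\sum K(X_i/h)\{Y_i-P(X_i)\}^2$ over $\Pi_p$. This value is unique whenever (5) can be solved using the points of positive weight, even if the moment matrix is singular.

**Condition 2.** For some $\epsilon_0>0$, $\ \epsilon_0I\{|y|\le\epsilon_0\}\le K(y)\le I\{|y|\le1\}$.

The *optimally weighted* estimator $\hat f^*$ uses the weights that minimize

$$\sigma^2\sum w_i^2+L^2\Big(\sum|w_i||X_i|^s\Big)^2\tag{6}$$

subject to (5). This construction is due to Sacks and Ylvisaker (1978). The Kuhn–Tucker conditions give

$$w_i=Q(X_i)\Big(1-\frac{\beta|X_i|^s}{|Q(X_i)|}\Big)_+$$

for some $Q\in\Pi_p$ and $\beta\ge0$, with $w_i=0$ where $Q(X_i)=0$. Thus $\hat f^*$ is a local polynomial fit whose nonnegative weight function is the second factor. It is the multivariate form of the minimax kernel in Section 4 of Cheng, Fan and Marron (1997). It uses $s$ and $L/\sigma$, but no knowledge of $\mu$.

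Both estimators are truncated to $[-L,L]$, and are set to zero when the required weights do not exist.

**Theorem 2.** *Suppose that Condition 1 holds.*

(i) *There are positive constants $c,C$, depending only on $d,p,s,k$ and $\kappa$, such that for all sufficiently large $n$,*

$$c\,r_n\le\inf_{\hat f}\sup_{f\in\mathcal H(s,L)}E\{\hat f-f(0)\}^2\le\sup_{f\in\mathcal T(s,L)}E\{\hat f^*-f(0)\}^2\le C\,r_n .$$

*The infimum is over all estimators, including nonlinear ones and those that use $\mu$.*

(ii) *If the origin has finite order and $K$ satisfies Condition 2, then the maximum risk of $\hat f_{K,h_n}$ over $\mathcal T(s,L)$ is $O(r_n)$.*

In particular, at every point of a subanalytic design, the ordinary fit with one scalar bandwidth attains the minimax rate. By (2), this rate is

$$\{n(\log n)^\ell\}^{-2s/(2s+\lambda)}.$$

At the tip of (1) it is $n^{-s/(s+2)}$.

Knowledge of $s$ and $L$ can be traded for a logarithm, using a selection rule of the type introduced by Goldenshluger and Lepski (2011). Let $w(h)$ minimize $\sum w_i^2$ subject to (5), to $\sum|w_i|\le2M$, and to $w_i=0$ for $X_i\notin B_h$. Let $h$ range over those distances $|X_i|$ for which this problem is feasible. Put

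$$\tilde f_h=\sum w_i(h)Y_i,\qquad \tau(h)=2\sigma\Big\{\log n\sum w_i(h)^2\Big\}^{1/2},$$

$$\Delta(h)=\max_{h'\le h}\{|\tilde f_h-\tilde f_{h'}|-2\tau(h')\}_+ .$$

Let $\hat h$ minimize $\Delta(h)+2\tau(h)$. The estimate is $\tilde f_{\hat h}$, or zero if no $h$ is feasible.

**Theorem 3.** *Suppose that Condition 1 holds and $\sigma$ is known. For every $0<s\le p+1$ and $L>0$, with probability tending to one uniformly over $\mathcal T(s,L)$,*

$$\{\tilde f_{\hat h}-f(0)\}^2\le C\,r_{n/\log n}.$$

*The constant $C$ depends only on $d,p,s,k$ and $\kappa$.*

### 3.2. Density estimation setting

Let $\Omega$ be a known bounded definable set, scaled to have volume one. Let $\mu$ be the uniform distribution on $\Omega$, and suppose that $0$ is in its support. We observe $n$ independent points with density $fI_\Omega$. Define $h_n$ and $r_n$ by (4) with $\sigma=1$.

The ordinary local polynomial density estimator is $n^{-1}\sum K_h^*(X_i)$. Its equivalent kernel is $K_h^*=K(\cdot/h)Q$, where $Q\in\Pi_p$ is chosen so that $\int K_h^*P\,d\mu=P(0)$ for all $P\in\Pi_p$.

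**Theorem 4.** *Let $L\ge2$. For all sufficiently large $n$, the minimax mean squared error for $f(0)$ lies between $cr_n$ and $Cr_n$. This holds for densities on $\Omega$ from either $\mathcal H(s,L)$ or $\mathcal T(s,L)$, with positive constants depending only on $d,p,s$ and $L$. A linear estimator attains the upper bound. If the origin has finite order and $K$ satisfies Condition 2, the ordinary estimator with bandwidth $h_n$ has maximum risk $O(r_n)$.*

## 4. The worst boundary points

The constants above are crude. For the variance of the uniformly weighted fit, the worst case can be found exactly. Define $I_p(h)$ by

$$\frac1{I_p(h)}=\min\Big\{\frac1{V(h)}\int_{B_h}P^2d\mu:\ P\in\Pi_p,\ P(0)=1\Big\}.$$

When $K=I_{B_1}$, the equivalent kernel has squared norm $I_p(h)/V(h)$ in $L^2(\mu)$. For $f$ continuous and positive at $0$, the density estimator then has variance asymptotic to $f(0)I_p(h)/\{nV(h)\}$. So $I_p(h)$ is the variance inflation relative to a local average. Its boundedness is the pointwise Bernstein–Markov condition assumed by Bertin and Klutchnikoff (2026).

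**Theorem 5.** *Suppose that Condition 1 holds.*

(i) *If the origin has finite order, then $I_p(h)$ is bounded as $h\to0$. For $p\ge2$ the converse also holds.*

(ii) *If $U$ and $\psi$ are globally subanalytic and $\kappa=1$, then, with $\lambda$ as in (2),*

$$\limsup_{h\to0}I_p(h)\le\prod_{1\le|\alpha|\le p}\Big(1+\frac\lambda{|\alpha|}\Big)^2,\tag{7}$$

*where $\alpha$ ranges over multi-indices in $d$ variables.*

(iii) *For every $d$, $p$ and rational $\lambda>0$, the bound (7) is the best possible. If $\lambda>d\ge2$, it remains so among uniform distributions on semialgebraic domains.*

For $d=\lambda=1$, the bound is the familiar endpoint value $(p+1)^2$. For local linear fitting in the plane with $\lambda=3$, it is 256. The straight cusp $|v|<u^2$ has limit 16, while the bent cusp $|v-u^{3/2}|<u^2$ has limit 144. Bending thus leaves the rate unchanged but can have a large effect on the constant.

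## 5. Concluding remarks

For the value of a function at a fixed point of a definable design, no boundary correction can improve on optimally weighted local polynomial fitting by more than a bounded asymptotic factor. At points of finite order, the weights in everyday use already give the right rate. We do not claim efficiencies close to one, such as are known at the end of an interval. There are three further limits.

First, some hypothesis like Condition 1(ii) is needed. The following example is in the spirit of the ladder of Bertin and Klutchnikoff (2026). Put $a_0=1$, $a_1=1/2$ and $a_j=a_{j-1}^j$ for $j\ge2$. Let $T$ be uniform on $(0,1)$, and set $X=(T,a_j)$ when $a_j<T\le a_{j-1}$. Then $V(h)\asymp h$, so $r_n\asymp n^{-2s/(2s+1)}$.

Take a smooth $\phi$ with $0\le\phi\le\phi(0)=1$ that vanishes outside $(-1,1)$. For small $c$, the function

$$f_j(u,v)=c\,a_{j-1}^{s-1}(a_j-v)\phi(v/a_{j-1})$$

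is in $\mathcal H(s,L)$. It vanishes at $X$ unless $T\le a_j$, and is then at most $f_j(0)$. Comparing it with zero at sample size $n\asymp1/\{a_jf_j(0)^2\}$ gives a minimax risk of at least $n^{-2/3+o(1)}$. For $s>1$ this exceeds $r_n$ by a power of $n$.

Second, the results are pointwise and asymptotic. Moving all steps after the $j$th onto the horizontal axis gives a semialgebraic design with the same lower bound at that sample size. Hence the sample size beyond which Theorem 2 applies must depend on the design.

Third, derivatives behave differently. On the horn (1), the function $v-u^2$ is $O(h^3)$ in $B_h$. The residual of $v$ after regression on $1$ and $u$ has root mean square of order $h^2$. So the population local linear slope in $v$ tends to zero, although the true derivative is one.

## 6. Proofs

We use four standard facts [van den Dries (1998)].

- **(F1)** A set described from definable sets by logical connectives and quantifiers over real variables is definable. Definable sets are Borel.
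- **(F2)** A definable real function on $(0,\epsilon)$ is monotone near $0$. In particular, it has constant sign there and a limit in $[-\infty,\infty]$.
- **(F3)** In a definable family of subsets of $\mathbb R$, the number of components is bounded. Hence the lengths of bounded members depend definably on the parameter.
- **(F4)** From a definable family of nonempty sets, one can choose a point of each set as a definable function of the parameter.

Volumes in higher dimensions need not depend definably on parameters. The first lemma, a form of Steiner symmetrization, gets around this. Products and inequalities of vectors are taken coordinatewise. A set $A\subset(0,1)^k$ is a *lower set* if $t\in A$ and $0<t'\le t$ imply $t'\in A$.

**Lemma 1.** *For a definable family of sets $A\subset(0,1)^k$, there are definable families of lower sets $A^*$ and maps $\Psi:A^*\to A$ such that $\Psi$ carries Lebesgue measure on $A^*$ to Lebesgue measure on $A$.*

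*Proof.* Single out the $i$th coordinate, and write $w$ for the others. Let $l(w)$ be the length of the section $A_w$. Replace $A$ by $\{(y,w):0<y<l(w)\}$.

Send $(y,w)$ to $(u,w)$, where $u$ is the point of $A_w$ having length $y$ of $A_w$ to its left. This determines $u$ except for finitely many $y$. For these, choose any point of $A_w$ by (F4). The construction is definable by (F3), and it preserves measure by Fubini's theorem.

The new set is closed under decreasing the $i$th coordinate. If $A$ was closed under decreasing the $j$th coordinate, $j\ne i$, then $l$ is nonincreasing in $w_j$, so the new set keeps that property. Apply this step for $i=1,\dots,k$ and compose the maps. ∎

Put $\delta(A)=\sup\{b:(b,\dots,b)\in A^*\}$, with $\delta(A)=0$ if $A^*$ is empty. This is a definable function of the parameter. The set $A^*$ contains $(0,\delta(A))^k$, and each of its points has a coordinate at most $\delta(A)$. Therefore

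$$\delta(A)^k\le\operatorname{vol}(A)\le k\,\delta(A).\tag{8}$$

Let $\theta=2^{1/N}$. Call points $y_0,\dots,y_N$ *determining* if $|P(0)|\le M\max_j|P(y_j)|$ for all $P\in\Pi_p$. This is a definable condition.

The next lemma uses repeated Richardson extrapolation, in the general form of Brezinski (1980). A single such step underlies the boundary correction of Rice (1984).

**Lemma 2.** *Let $\gamma:(0,\epsilon)\to\mathbb R^d$ be definable, with $|\gamma(h)|\le h$. Then $\gamma(h),\gamma(\theta h),\dots,\gamma(\theta^Nh)$ are determining for all small $h$.*

*Proof.* Let $e_1,\dots,e_N$ be the nonconstant monomials of $\Pi_p$ evaluated along $\gamma$. Each is definable and $O(h)$. For $m=0,\dots,N$ we construct operators

$$(S_mg)(h)=\sum_{j=0}^mc_{mj}(h)\,g(\theta^jh)$$

with definable coefficients such that, for small $h$,

$$S_m1=1,\qquad S_me_1=\dots=S_me_m=0,\qquad\sum_j|c_{mj}|\le(4N)^m.$$

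Let $S_0$ be the identity. Given $S_m$, put $e=S_me_{m+1}$, which is definable and $O(h)$. If $e$ vanishes near $0$, take $S_{m+1}=S_m$.

Otherwise, by (F2), $\rho(h)=e(\theta h)/e(h)$ is positive near $0$ and has a limit, possibly infinite. This limit is at least $\theta$. Indeed, $\rho\le\theta'<\theta$ on $(0,h]$ would give $|e(\theta^{-j}h)|\ge\theta'^{-j}|e(h)|$ for all $j$, which contradicts $e=O(h)$. Define

$$(S_{m+1}g)(h)=\frac{\rho(h)(S_mg)(h)-(S_mg)(\theta h)}{\rho(h)-1}.$$

This operator preserves constants and annihilates $e_1,\dots,e_{m+1}$. The bound on the coefficients is multiplied by $(\rho+1)/(\rho-1)$, whose limit is at most $1+2N/\log2<4N$.

Finally, $S_N(P\circ\gamma)=P(0)$ for every $P\in\Pi_p$, which proves the lemma. ∎

The range of $h$ in Lemma 2 depends on the curve, so we cannot simply integrate over a family of curves. Instead we show that any persistent failure would itself trace out a definable curve.

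**Proof of Theorem 1.** Apply Lemma 1 to $A_h=\{u\in U:|\psi(u)|\le h\}$, and compose the resulting maps with $\psi$. This gives a definable family of maps $F_h:A_h^*\to B_h$ carrying Lebesgue measure to the restriction of $\nu$ to $B_h$.

Let $J=(1/2,1)^k$ and $\delta_0=2^{-k-1}/k$. For $t^j\in A^*_{\theta^jh}$, $j=0,\dots,N$, define

$$W(h,t^0,\dots,t^N)=\{z\in J:\text{ the points }F_{\theta^jh}(zt^j),\ 0\le j\le N,\text{ are determining}\}.$$

This makes sense because the $A_h^*$ are lower sets. Call $t\in A_h^*$ *good for $h$* if there exist $t^j\in A^*_{\theta^jh}$ with

$$t^j\ge t/2\quad(0\le j\le N),\qquad\delta\big(W(h,t^0,\dots,t^N)\big)\ge\delta_0.\tag{9}$$

By (F1), this is a definable condition on $(h,t)$.

*Step 1: for all small $h$, every $t\in A_h^*$ is good.* Suppose not. The set of $h$ admitting a point that is not good is definable and accumulates at $0$. It therefore contains an interval $(0,\epsilon)$. By (F4), choose such a point $t(h)$ definably, and take $t^j=t(\theta^jh)$.

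As $h\downarrow0$, each coordinate of $t(h)$ either tends to a positive limit or decreases to zero. In both cases, $t(\theta^jh)\ge t(h)/2$ for small $h$.

For each fixed $z\in J$, the curve $h\mapsto F_h(zt(h))$ satisfies the hypotheses of Lemma 2. Hence $z\in W(h,t^0,\dots,t^N)$ for all small $h$. By dominated convergence, the volume of this set tends to $2^{-k}$. By (8), the second requirement in (9) also holds for small $h$. So $t(h)$ is good, a contradiction.

*Step 2: counting mass.* Fix $h$ as in Step 1, and fix $P\in\Pi_p$. Let $E$ be the set on the left side of (3), and put $E_j=F_{\theta^jh}^{-1}(E)$. Then $\operatorname{vol}(E_j)\le\nu(E)$.

Let $t\in A_h^*$, and choose $t^0,\dots,t^N$ as in (9). Since $\theta^Nh=2h$, each $z\in W$ has $zt^j\in E_j$ for some $j$. By (8), there is therefore an index $j$ with

$$\operatorname{vol}\{z\in J:zt^j\in E_j\}\ge\eta,\qquad\eta=\delta_0^k/(N+1).$$

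Choose $b\in\{1,\frac12,\frac14,\dots\}^k$ with $b/2<t^j\le b$. Then $t\le2b$, and the box $R_b=\prod_i(b_i/4,b_i]$ contains $Jt^j$. Consequently,

$$\sum_{j=0}^N\operatorname{vol}(E_j\cap R_b)\ge\eta\,2^{-k}\prod_ib_i.\tag{10}$$

Thus $A_h^*$ is covered by the boxes $\prod_i(0,2b_i]$, where $b$ ranges over the dyadic vectors satisfying (10). Each point belongs to at most $2^k$ of the boxes $R_b$. Summing (10) over these $b$ gives

$$\nu(B_h)=\operatorname{vol}(A_h^*)\le2^k\sum_b\prod_ib_i\le\frac{8^k}\eta\sum_j\operatorname{vol}(E_j)\le\frac{8^k(N+1)}\eta\,\nu(E).$$

Condition 1 now yields (3) with $c_1=\delta_0^k/\{8^k(N+1)^2\kappa\}$. ∎

**Lemma 3.** *Under Condition 1, if the origin has finite order, then $V(h)/V(h/2)$ is bounded as $h\to0$.*

*Proof.* It suffices to treat $\nu$. Choose $m$ with $\nu(B_h)\ge h^m$ for small $h$. We claim that, for small $h$, every $t\in A_h^*$ with $\min_it_i\ge h^{m+1}$ satisfies $2^{-m-2}t\in A^*_{h/2}$.

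Otherwise, choose counterexamples $t(h)$ definably, as in Step 1. Each ratio $t_i(h/2)/t_i(h)$ has a limit. This limit is at least $2^{-m-1}$, since a smaller one would violate $t_i(h)\ge h^{m+1}$ along a dyadic sequence. So $2^{-m-2}t(h)\le t(h/2)$ for small $h$. This is a contradiction, because $A^*_{h/2}$ is a lower set.

The claim gives $\nu(B_h)-kh^{m+1}\le2^{k(m+2)}\nu(B_{h/2})$. The subtracted term is $o(\nu(B_h))$. ∎

We next turn Theorem 1 into weights. Since $V(2h)/V(h)$ may be arbitrarily large, we avoid uniform laws of large numbers. We use instead the sampling argument of Gärtner and Welzl (2001).

**Lemma 4.** *Under Condition 1, there are positive $c,C$, depending only on $N,k$ and $\kappa$, such that the following hold for $h<h_0$.*

(a) *Let $X_1,\dots,X_n$ be independent with law $\mu$. With probability at least $1-2e^{-cnV(h)}$, there are weights satisfying (5), vanishing for $X_i\notin B_{2h}$, with*

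$$\sum|w_i|\le2M,\qquad\sum w_i^2\le C/\{nV(h)\}.$$

(b) *There is a function $w$, vanishing outside $B_{2h}$, such that $\int wP\,d\mu=P(0)$ for all $P\in\Pi_p$, $\int|w|\,d\mu\le2M$ and $|w|\le C/V(h)$.*

*Proof.* Work in the $N$-dimensional affine space $\{P\in\Pi_p:P(0)=1\}$, with a Euclidean norm on coefficients. A point $X_i\in B_{2h}$ imposes the closed convex constraint $|P(X_i)|\le1/(2M)$. Other points impose none. If a system of constraints is feasible, call its element of least norm its *solution*.

Given $q+1$ points, call $i$ *essential* if the system without $i$ is feasible and its solution violates constraint $i$. There are at most $N+1$ essential indices. To see this, let $O$ be the set of polynomials of smaller norm than the solution of the full system, or the whole space if that system is infeasible. By Helly's theorem, some $N+1$ or fewer constraints already have no common point in $O$. Deleting any other constraint leaves the system infeasible or leaves its solution unchanged.

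By exchangeability, index $q+1$ is essential with probability at most $(N+1)/(q+1)$. On the other hand, if the first $q$ constraints are feasible, then (3) shows that their solution violates the next constraint with conditional probability at least $c_1V(h)$. Take

$$q=\lceil2(N+1)/\{c_1V(h)\}\rceil.$$

It follows that a block of $q$ points is infeasible with probability at least $1/2$. Call such a block *successful*.

For a successful block, every $P\in\Pi_p$ satisfies $|P(0)|\le2M\max|P(X_i)|$, where the maximum is over the points of the block in $B_{2h}$. By the Hahn–Banach theorem, these points carry weights $W_i$ that satisfy (5), with $\sum|W_i|\le2M$. Choosing the weights of least Euclidean norm makes them measurable.

For (a), we may assume $n\ge q$, since otherwise the statement is empty for small $c$. Form $m=\lfloor n/q\rfloor$ disjoint blocks, and note that $m$ is at least a constant multiple of $nV(h)$. By Hoeffding's inequality, at least $m/4$ blocks are successful, except with probability $e^{-m/8}$. Averaging their weight vectors gives $\sum|w_i|\le2M$ and $\sum w_i^2\le16M^2/m$.

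For (b), use one block to define the signed measure

$$A\mapsto E\Big[\sum_{i\le q}W_iI\{X_i\in A\}\,\Big|\,\text{success}\Big].$$

It integrates $P$ to $P(0)$ and has total variation at most $2M$. Its absolute value is at most $4Mq\,\mu$. Let $w$ be its density with respect to $\mu$. ∎

**Proof of Theorem 2.** By (4), we have $h_n\to0$ and

$$n\,\mu\{|y|<h_n\}\,r_n\le\sigma^2\le nV(h_n)\,r_n.\tag{11}$$

For the lower bound, take a smooth $\phi$ with $0\le\phi\le\phi(0)=1$ that vanishes outside the open unit ball. For a constant $c_0\le1$ depending on $s$ and $d$, the function $f_1=c_0Lh_n^s\phi(\cdot/h_n)$ belongs to $\mathcal H(s,L)$ when $h_n\le1$. By (11), the Kullback–Leibler divergence between the samples under $f_1$ and under $0$ is at most $1/2$. Since $f_1(0)^2=c_0^2r_n$, the two-point bound [Tsybakov (2009), Chapter 2] gives the result.

For the upper bound, (6) bounds the conditional risk over $\mathcal T(s,L)$ of any weights satisfying (5). On the event of Lemma 4(a) with $h=h_n$, its minimum is at most

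$$C\sigma^2/\{nV(h_n)\}+4M^2L^2(2h_n)^{2s}\le C'r_n.$$

Truncation does not increase the error. By (11), the complementary event contributes at most $8L^2\exp(-c\sigma^2/r_n)=o(r_n)$. This proves (i).

For (ii), write $h=h_n$ and $K_i=K(X_i/h)$. By the Gauss–Markov theorem, the weights $l_i$ of the ordinary fit minimize $\sum l_i^2/K_i$ subject to (5), among weights that vanish where $K_i=0$. Compare them with the weights of Lemma 4(a) at radius $\epsilon_0h/2$. By Lemma 3, $V(\epsilon_0h/2)\ge c'V(h)$. Thus, except with probability $2e^{-c''nV(h)}$,

$$\sum l_i^2\le\sum l_i^2/K_i\le\frac{C''}{nV(h)},\qquad\Big(\sum|l_i|\Big)^2\le C''\,\frac{\#\{i:X_i\in B_h\}}{nV(h)}.$$

The last ratio has expectation one. Substituting into (6), and treating the exceptional event as before, proves (ii). ∎

**Proof of Theorem 3.** Given the design, there are at most $n$ candidates. With probability at least $1-2/n$, all satisfy $|\sum w_i(h)\varepsilon_i|\le\tau(h)$. Their biases are at most $b(h)=2MLh^s$. Since $\tau$ is nonincreasing, $\Delta(h)\le2b(h)$ on this event.

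If $h\le\hat h$, then

$$|\tilde f_{\hat h}-\tilde f_h|\le\Delta(\hat h)+2\tau(h)\le\Delta(h)+4\tau(h).$$

If $h>\hat h$, then

$$|\tilde f_{\hat h}-\tilde f_h|\le\Delta(h)+2\tau(\hat h)\le2\Delta(h)+2\tau(h).$$

Hence $|\tilde f_{\hat h}-f(0)|\le5\{b(h)+\tau(h)\}$ for every candidate $h$.

Apply Lemma 4(a) at radius $h_{n/\log n}$. With probability tending to one, the largest distance $|X_i|$ not exceeding $2h_{n/\log n}$ is a candidate. By (11) with $n/\log n$ in place of $n$, both $b^2$ and $\tau^2$ are at most $Cr_{n/\log n}$ there. ∎

**Proof of Theorem 4.** Condition 1 holds with $k=d$ and $\kappa=1$. Take $w$ from Lemma 4(b) with $h=h_n$. The estimator $n^{-1}\sum w(X_i)$ has bias at most $2ML(2h_n)^s$ and variance at most $2MLC/\{nV(h_n)\}$. With (11), this proves the upper bound.

For the lower bound, compare the densities $1$ and $1+f_1-\int f_1\,d\mu$ on $\Omega$, with $f_1$ as in the proof of Theorem 2. Both come from $\mathcal H(s,L)$ for large $n$. By (11), their chi-squared divergence is at most $1/n$. Their values at $0$ differ by $\{c_0+o(1)\}r_n^{1/2}$, so the two-point bound applies.

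Finally, $K_h^*$ minimizes $\int w^2/K(\cdot/h)\,d\mu$ among kernels that reproduce $\Pi_p$ at $0$ and vanish where $K(\cdot/h)=0$. At a point of finite order, Lemmas 3 and 4(b) therefore give $\int K_h^{*2}d\mu=O(1/V(h))$. The Cauchy–Schwarz inequality then gives $\int|K_h^*|\,d\mu=O(1)$. These bound the variance and the bias as before. ∎

**Proof of Theorem 5(i) and (ii).** Theorem 1 gives $I_p(h)\le M^2V(h)/\{c_1V(h/2)\}$. At a point of finite order this is bounded, by Lemma 3.

Conversely, suppose $p\ge2$ and $I_p(h)\le C$ for small $h$. Taking $P=1-|y|^2/h^2$ gives, for $0<\epsilon<1$,

$$1/C\le4\epsilon^2+V((1-\epsilon)h)/V(h).$$

Fix $\epsilon$ with $4\epsilon^2\le1/(2C)$ and iterate. This shows that the order is finite, and proves (i).

For (ii), if $\lambda=0$ then (2) implies that $\mu$ has an atom at $0$, and $I_p(h)\le V(h)/\mu\{0\}\to1$. So assume $\lambda>0$.

A *Hardy field* is a field of germs of real functions at $0+$ that is closed under differentiation. Each element has constant sign near $0$ and a limit in $[-\infty,\infty]$. We use two published results.

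- Finite volumes in a globally subanalytic family are polynomials in globally subanalytic functions of the parameter and their logarithms [Comte, Lion and Rolin (2000)]. For one parameter, Puiseux expansion gives (2). The germs lie in the Hardy field of the o-minimal structure generated by the globally subanalytic sets and the exponential function.
- Every Hardy field extends to one closed under integration [Rosenlicht (1983)].

The moments $m_\alpha(r)=\int_{B_r}y^\alpha d\mu$ are, up to a constant factor, differences of such volumes. Hence they and $V$ lie in one Hardy field closed under integration. Put $e_\alpha=m_\alpha'/V'$. This is the conditional mean of $X^\alpha$ given $|X|=r$, so $|e_\alpha(r)|\le r^{|\alpha|}$. For $P=1+\sum c_\alpha y^\alpha$, Jensen's inequality gives

$$\int_{B_h}P^2d\mu\ge\int_0^h\Big(1+\sum c_\alpha e_\alpha\Big)^2dV.\tag{12}$$

We eliminate the $e_\alpha$ one at a time, using the recursive residuals of Brown, Durbin and Evans (1975). Let $e=O(r^j)$, $j\ge1$, be a nonzero element of the field. We may take it positive. For bounded $g$, define

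$$(R_eg)(r)=e(r)\frac{H(r)}{G(r)}-g(r),\qquad H(r)=\int_0^reg\,dV,\quad G(r)=\int_0^re^2dV.$$

Then $R_ee=0$. Also $(H^2/G)'=\{g^2-(R_eg)^2\}V'$, and $H^2/G\to0$ at $0$ by the Cauchy–Schwarz inequality. Therefore

$$\int_0^h(R_eg)^2dV=\int_0^hg^2dV-\frac{H(h)^2}{G(h)}=\min_c\int_0^h(g-ce)^2dV.\tag{13}$$

To find $R_e1$, put $\xi=(V'/V)/(e'/e)$. All limits below exist in the Hardy field, so l'Hôpital's rule applies. First,

$$\xi_0=\lim\xi=\lim\frac{\log V}{\log e}\in[0,\lambda/j].$$

Next, $(V\xi)'/V'\to\xi_0$, and $(eV\xi)'=eV'\{1+(V\xi)'/V'\}$. Integrating, and repeating the argument with $e^2$ in place of $e$, we obtain

$$\int_0^re\,dV\sim\frac{eV\xi}{1+\xi_0},\qquad\int_0^re^2dV\sim\frac{e^2V\xi}{2+\xi_0}.$$

Consequently,

$$R_e1\to\frac1{1+\xi_0}\ge\frac1{1+\lambda/j},\qquad|(R_eg)(r)|\le4\sup_{(0,r]}|g|\quad\text{for small }r.\tag{14}$$

Now list the $e_\alpha$ in any order. At each stage, let $e$ be the image of the next $e_\alpha$ under the operators already chosen. Apply $R_e$, or skip the stage if $e=0$. These operators preserve the field. By (14), they also preserve bounds of the forms $O(r^j)$ and $o(1)$.

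Their product $R$ is linear and annihilates every $e_\alpha$. By (13), it does not increase the norm in $L^2((0,h),dV)$ for small $h$. By (14), $R1$ tends to a limit of at least $\prod(1+\lambda/|\alpha|)^{-1}$. The right side of (12) is therefore at least

$$\int_0^h(R1)^2dV\ge V(h)\Big\{\prod_\alpha(1+\lambda/|\alpha|)^{-2}-o(1)\Big\},$$

uniformly in the coefficients $c_\alpha$. This proves (7). ∎

## Appendix

*Calculation of the extremal variance factor.* We prove Theorem 5(iii). For the measure $d(t^\lambda)$ and $e=t^b$, the operator above satisfies

$$R_et^c=\frac{b-c}{b+c+\lambda}\,t^c.$$

Let $b_1,\dots,b_N$ be distinct and positive. Repeated use of (13) gives the classical Müntz formula

$$\min_{c_1,\dots,c_N}\int_0^1\Big(1+\sum_jc_jt^{b_j}\Big)^2d(t^\lambda)=\prod_j\Big(\frac{b_j}{b_j+\lambda}\Big)^2.\tag{15}$$

Put $a_1=1$ and $a_i=1+\epsilon(p+1)^{i-2}$ for $2\le i\le d$, with $\epsilon>0$ small and rational. The numbers $a\cdot\alpha$, $|\alpha|\le p$, are then distinct. Let $X=(T^{a_1},\dots,T^{a_d})$, where $\Pr(T\le t)=t^\lambda$ on $(0,1)$.

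This design is a semialgebraic image of a uniform variable, and $V(h)\sim h^\lambda$. The event $|X|\le h$ restricts $T$ to an initial interval, and rescaling $T$ preserves the span of the powers. Thus (15) gives

$$I_p(h)=\prod_{1\le|\alpha|\le p}\Big(1+\frac\lambda{a\cdot\alpha}\Big)^2.\tag{16}$$

As $\epsilon\to0$, this tends to the bound (7).

If $\lambda>d\ge2$, put $b=(\lambda-1)/(d-1)$ and take $\epsilon$ so small that $b>\max_ia_i$. The uniform distribution on

$$\{y:0<y_1<1,\ |y_i-y_1^{a_i}|<y_1^b\text{ for }2\le i\le d\}$$

has $V(h)\sim h^\lambda$. Condition on $B_h$ and divide the $i$th coordinate by $h^{a_i}$. This change of variables preserves $\Pi_p$ and evaluation at $0$. The resulting laws have uniformly bounded supports and converge weakly to the law of $X$. The moment matrix of $X$ is nonsingular, because the exponents are distinct. Hence $I_p(h)$ converges to (16). ∎

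## References

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* **11** 1–39.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. *Bernoulli* **31**. arXiv:2308.01156.

Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54** 177–186.

Brezinski, C. (1980). A general extrapolation algorithm. *Numer. Math.* **35** 175–187.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. Ser. B* **37** 149–192.

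Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Ann. Statist.* **25** 1691–1708.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

Fan, J. and Gijbels, I. (1992). Variable bandwidth and local linear regression smoothers. *Ann. Statist.* **20** 2008–2036.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25** 569–590.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

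Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. *Rev. Econ. Stat.* **101** 264–278.

Pawłucki, W. and Pleśniak, W. (1986). Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. *Math. Ann.* **275** 467–480.

Pierzchała, R. (2015). Remez-type inequality on sets with cusps. *Adv. Math.* **281** 508–552.

Rice, J. (1984). Boundary modification for kernel regression. *Comm. Statist. Theory Methods* **13** 893–900.

Rosenlicht, M. (1983). Hardy fields. *J. Math. Anal. Appl.* **93** 297–311.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508** 189–211.

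Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.
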